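\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bA}{\bm{A}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bz}{\bm{z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\begin{frontmatter}

\title{Stable Recovery via $\ell_p^p/\ell_q^p$ Ratio Minimization: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yu and Huang recently proved two main stability theorems for the constrained $\ell_p^p/\ell_q^p$ model with $0<p\le1$ and $q>1$: an RIP bound for sparse signals and a dimension-free RIP--ROP bound for compressible signals. The first proof uses a convex decomposition into sparse vectors and a tuned quadratic identity. The second uses a partition into ordered blocks and several quoted inequalities. This paper derives both theorems from one short argument. We apply $\bm{I}-\bA^\top\bA$ to the leading part of the recovery error and select the largest entries of the resulting vector outside that part. The matrix hypotheses are then used on this one selection, and the tail of the error is never decomposed. The proof is self-contained and covers the full range of parameters. It gives the same constants for compressible signals, and a strictly weaker RIP condition with a smaller error constant for sparse signals.
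\end{abstract}

\begin{keyword}
Compressed Sensing \sep Ratio Minimization \sep Stable Recovery \sep Restricted Isometry Property \sep Restricted Orthogonality Property
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

In compressed sensing, a signal $\bx\in\mathbb{R}^n$ with few significant entries is to be estimated from $\bm{b}=\bA\bx+\bm{e}$, where $\bA\in\mathbb{R}^{m\times n}$, $m\ll n$, and $\|\bm{e}\|_2\le\epsilon$. Guarantees are commonly expressed through the restricted isometry property (RIP) and the restricted orthogonality property (ROP) of Cand\`es and Tao \cite{CT}, with constants $\delta_s$ and $\theta_{k,t}$.

For $\ell_1$-minimization, two techniques are standard. One cuts the tail of the recovery error into ordered blocks, as in Cai, Wang and Xu \cite{CWX}. The other writes the tail as a convex combination of sparse vectors. Cai and Zhang \cite{CZ14} used such a decomposition to obtain the sharp condition $\delta_{2k}<1/\sqrt2$, and Xu and Xu \cite{XX} used one to give a short derivation of the condition $\delta_k+\theta_{k,k}<1$ of \cite{CZ13}. Zhang and Li \cite{ZL} extended the decomposition to $\ell_p$-minimization, and it also underlies the recent sharp analysis of the LASSO in \cite{RYZ}.

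Both techniques have been applied to the scale-invariant model
\begin{equation}\label{eq:model}
\mathcal{Q}_{p,q}^{\epsilon}:\quad \inf_{\bz\in\mathbb{R}^n\setminus\{\bm{0}\}}\left\{\frac{\|\bz\|_p^p}{\|\bz\|_q^p}\ \middle|\ \|\bA\bz-\bm{b}\|_2\le\epsilon\right\},\qquad 0<p\le1<q.
\end{equation}
Improving on Zhu et al.\ \cite{Zhu}, Yu and Huang \cite{YH} established the following two statements, each of which they designate as a main result: (i) Theorem~5.3 in \cite{YH} bounds the error for $k$-sparse signals under a condition on $\delta_{2k}$; (ii) Theorem~6.5 in \cite{YH} bounds the error without sparsity under a condition on $\delta_k$ and $\theta_{k,t}$, with constants independent of $n$. The proof of (i) quotes two lemmas from \cite{Zhu} and the decomposition of \cite{ZL}, and then expands a weighted quadratic identity with a specially chosen parameter. The proof of (ii) combines a block partition with inequalities quoted from \cite{Zhu,CZ13,CWX}. We know of no other proofs of these statements. Our goal is to prove both by a single elementary argument.

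The contributions of this paper are the following.
\begin{enumerate}[{\rm(i)}]
\item We give a direct proof of one estimate for the leading part of the error (Lemma~\ref{lem:head}). It takes the place of the convex decomposition, the quadratic identity, and the block partition.
\item We deduce \cite[Theorem~5.3]{YH} in a stronger form. For $\ell_1/\ell_2$-minimization, for instance, the condition covering all $k$-sparse signals improves from $\delta_{2k}<1/\sqrt{17}$ to $\delta_{2k}<1/\sqrt{10}$.
\item We deduce \cite[Theorem~6.5]{YH} and its RIP-only version \cite[Theorem~6.7]{YH} with unchanged hypotheses and constants.
\end{enumerate}
The proofs use only elementary norm inequalities and the spectral theorem for symmetric matrices. References are given for attribution and comparison.

Section~\ref{sec:prelim} fixes the notation and proves three short lemmas. Sections~\ref{sec:sparse} and~\ref{sec:general} treat sparse and compressible signals, respectively. Section~\ref{sec:conclusion} concludes.

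\section{Notation and Preliminaries}\label{sec:prelim}

For $\cS\subseteq[n]:=\{1,\dots,n\}$, the vector $\bz_{\cS}$ agrees with $\bz$ on $\cS$ and vanishes elsewhere. A vector is $k$-sparse if its support has at most $k$ elements. The vector $\bz_{\max(k)}$ keeps $k$ entries of $\bz$ of largest magnitude, with ties broken arbitrarily, and $\bz_{-\max(k)}:=\bz-\bz_{\max(k)}$. Throughout, $k$ and $t$ are positive integers with $k\le n$.

\begin{definition}[RIP and ROP constants]
The constant $\delta_s$ is the least $\delta\ge0$ such that $\bigl|\|\bA\bz\|_2^2-\|\bz\|_2^2\bigr|\le\delta\|\bz\|_2^2$ for every $s$-sparse $\bz$. The constant $\theta_{k,t}$ is the least $\theta\ge0$ such that $|\langle\bA\bz,\bA\bz'\rangle|\le\theta\|\bz\|_2\|\bz'\|_2$ whenever $\bz$ is $k$-sparse, $\bz'$ is $t$-sparse, and their supports are disjoint.
\end{definition}

A principal submatrix of $\bm{I}-\bA^\top\bA$ of order at most $s$ is symmetric with eigenvalues in $[-\delta_s,\delta_s]$. This gives the familiar bound (cf.\ \cite[Lemma~6.16]{FR})
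\begin{equation}\label{eq:op}
\bigl\|\bigl((\bm{I}-\bA^\top\bA)\bz\bigr)_{\mathcal{W}}\bigr\|_2\le\delta_s\|\bz\|_2
\qquad\text{if }\supp(\bz)\subseteq\mathcal{W}\text{ and }|\mathcal{W}|\le s.
\end{equation}

Given $\bh\in\mathbb{R}^n$, we always write $\bu:=\bh_{\max(k)}$ for its head and $\bv:=\bh_{-\max(k)}$ for its tail. The ordering of the entries and the usual comparison of norms on $\mathbb{R}^k$ give, for $r,s>0$,
\begin{equation}\label{eq:norms}
\|\bv\|_\infty\le k^{-1/r}\|\bu\|_r,\qquad
\|\bu\|_r\le k^{\max\{1/r-1/s,\,0\}}\|\bu\|_s .
\end{equation}

In all recovery statements, we assume that $0<p\le1<q$, that the true signal satisfies
\begin{equation}\label{eq:signal}
\bx\ne\bm{0},\qquad \|\bA\bx-\bm{b}\|_2\le\epsilon,\qquad \|\bx\|_p\le\beta\|\bx\|_q,
\end{equation}
and that $\hat{\bx}$ solves $\mathcal{Q}_{p,q}^{\epsilon}$. We then take $\bh:=\hat{\bx}-\bx$ and $\sigma:=\|\bx_{-\max(k)}\|_p$. Both $\bx$ and $\hat{\bx}$ are feasible, so $\|\bA\bh\|_2\le2\epsilon$.

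Optimality enters only through the following cone inequality. It is \cite[Lemma~3]{Zhu}, and we include its proof.

\begin{lemma}[Cone inequality]\label{lem:cone}
The recovery error satisfies $\|\bv\|_p^p\le\|\bu\|_p^p+2\sigma^p+\beta^p\|\bh\|_q^p$.
\end{lemma}

\begin{proof}
By optimality and the subadditivity of $s\mapsto s^p$,
\[
\|\hat{\bx}\|_p^p\le\frac{\|\bx\|_p^p}{\|\bx\|_q^p}\bigl(\|\bx\|_q^p+\|\bh\|_q^p\bigr)\le\|\bx\|_p^p+\beta^p\|\bh\|_q^p .
\]
Let $\mathcal{K}:=\supp(\bx_{\max(k)})$. Using $|\hat x_i|^p\ge|x_i|^p-|h_i|^p$ on $\mathcal{K}$ and $|\hat x_i|^p\ge|h_i|^p-|x_i|^p$ off $\mathcal{K}$, we get
\[
\|\hat{\bx}\|_p^p\ge\|\bx\|_p^p-2\sigma^p+\|\bh\|_p^p-2\|\bh_{\mathcal{K}}\|_p^p
\ge\|\bx\|_p^p-2\sigma^p+\|\bv\|_p^p-\|\bu\|_p^p .
\]
Comparing the two displays proves the claim.
\end{proof}

The next lemma controls an inner product $\langle\bg,\bv\rangle$ by only $t$ entries of $\bg$, however large the support of $\bv$ is.

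\begin{lemma}[Selection of $t$ coordinates]\label{lem:select}
Let $\bv\in\mathbb{R}^n$ and $R\ge0$ satisfy
\begin{equation}\label{eq:R}
\|\bv\|_1\le\sqrt t\,R,\qquad \|\bv\|_1\|\bv\|_\infty\le R^2 .
\end{equation}
Then for each $\bg\in\mathbb{R}^n$ there is a set $\cS\subseteq\supp(\bv)$ with $|\cS|\le t$ and $|\langle\bg,\bv\rangle|\le R\|\bg_{\cS}\|_2$.
\end{lemma}

\begin{proof}
Let $\cS$ index the $t$ largest values of $g_i^2$ on $\supp(\bv)$, and let $\lambda$ be the smallest of these $t$ values. If $|\supp(\bv)|<t$, take $\cS:=\supp(\bv)$ and $\lambda:=0$ instead. The weights $\omega_i:=\|\bv\|_1|v_i|$ lie in $[0,R^2]$ and have sum at most $tR^2$. Starting from the Cauchy--Schwarz inequality, we obtain
\begin{align*}
\langle\bg,\bv\rangle^2\le\sum_i\omega_ig_i^2
&\le\lambda\sum_i\omega_i+\sum_{i\in\cS}\omega_i(g_i^2-\lambda)\\
&\le R^2\Bigl(t\lambda+\sum_{i\in\cS}(g_i^2-\lambda)\Bigr)=R^2\|\bg_{\cS}\|_2^2 .\qedhere
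\end{align*}
\end{proof}

We apply this with $\bg=(\bm{I}-\bA^\top\bA)\bu$.

\begin{lemma}[Head estimate]\label{lem:head}
Let $\bh\in\mathbb{R}^n$ be any vector whose tail $\bv$ satisfies \eqref{eq:R}. Then
\begin{align}
\|\bu\|_2&\le\sqrt{1+\delta_k}\,\|\bA\bh\|_2+\delta_{k+t}\sqrt{\|\bu\|_2^2+R^2},\label{eq:headRIP}\\
\|\bu\|_2&\le\sqrt{1+\delta_k}\,\|\bA\bh\|_2+\delta_k\|\bu\|_2+\theta_{k,t}R.\label{eq:headROP}
\end{align}
\end{lemma}

\begin{proof}
We may assume $\bu\ne\bm{0}$. Put $\bg:=(\bm{I}-\bA^\top\bA)\bu$ and $\cT:=\supp(\bu)$, and take $\cS$ from Lemma~\ref{lem:select}. The sets $\cS$ and $\cT$ are disjoint, and
\begin{equation}\label{eq:key}
\begin{aligned}
\|\bu\|_2^2=\langle\bu,\bh\rangle
&=\langle\bA\bu,\bA\bh\rangle+\langle\bg,\bu\rangle+\langle\bg,\bv\rangle\\
&\le\sqrt{1+\delta_k}\,\|\bu\|_2\|\bA\bh\|_2+\|\bu\|_2\|\bg_{\cT}\|_2+R\|\bg_{\cS}\|_2 .
\end{aligned}
\end{equation}
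By \eqref{eq:op}, $\|\bg_{\cT}\|_2^2+\|\bg_{\cS}\|_2^2\le\delta_{k+t}^2\|\bu\|_2^2$. Applying the Cauchy--Schwarz inequality to the last two terms of \eqref{eq:key} and dividing by $\|\bu\|_2$ gives \eqref{eq:headRIP}.

Also $\|\bg_{\cT}\|_2\le\delta_k\|\bu\|_2$ by \eqref{eq:op}, while $\|\bg_{\cS}\|_2^2=-\langle\bA\bu,\bA\bg_{\cS}\rangle\le\theta_{k,t}\|\bu\|_2\|\bg_{\cS}\|_2$ shows that $\|\bg_{\cS}\|_2\le\theta_{k,t}\|\bu\|_2$. Inserting these two bounds into \eqref{eq:key} gives \eqref{eq:headROP}.
\end{proof}

\begin{remark}[Relation to earlier work]
Lemma~\ref{lem:select} says that the $t$-support norm \cite{AFS} of $\bv$ is at most $R$. This inequality is not new, since it follows by duality from the decompositions in \cite{CZ14,XX}. Traonmilin and Gribonval \cite{TG} also measure the tail in that norm. The threshold step in our proof is the classical bathtub principle \cite[Theorem~1.14]{LL}, and singling out the large entries of a vector $\bA^\top\bA\bu$ goes back to the exceptional sets of \cite{CT}. Estimates of the type \eqref{eq:headROP} appear in \cite{CZ13,XX}. The simplification comes from combining these ideas in \eqref{eq:key}, so that no decomposition has to be constructed.

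The sharp constants survive this shortcut. If $\bA\bh=\bm{0}$ and $\|\bv\|_1\le\|\bu\|_1$, then \eqref{eq:R} holds with $t=k$ and $R=\|\bu\|_2$. Lemma~\ref{lem:head} therefore forces $\bh=\bm{0}$ under either of the conditions $\delta_{2k}<1/\sqrt2$ and $\delta_k+\theta_{k,k}<1$ of \cite{CZ14,CZ13}.
\end{remark}

\section{Stable recovery guarantee with $k$-sparse assumption}\label{sec:sparse}

It remains to choose $R$. For sparse signals, we take a constant multiple of $\|\bu\|_2$. As in \cite{Zhu,YH}, the constant comes from a scalar inequality.

\subsection{RIP Analysis for $\mathcal{Q}_{p,q}^{\epsilon}$-Minimization}

\begin{theorem}\label{thm:sparse}
Let $\bx$ be $k$-sparse and satisfy \eqref{eq:signal}, and let $\hat{\bx}$ solve $\mathcal{Q}_{p,q}^{\epsilon}$. Put $\gamma:=\beta^pk^{p/q-1}$ and $\kappa:=k^{1/\min(q,2)-1/q}$, and let $w\ge1$ be any number with
\begin{equation}\label{eq:w}
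w\ge1+\gamma(1+w)^{p/q}.
\end{equation}
If $\delta_{2k}\sqrt{1+\kappa^2w^2}<1$, then
\begin{equation}\label{eq:sparsebound}
\|\hat{\bx}-\bx\|_2\le\frac{2\epsilon\sqrt{1+\delta_k}\,\sqrt{1+\kappa^2w}}{1-\delta_{2k}\sqrt{1+\kappa^2w^2}} .
\end{equation}
\end{theorem}

\begin{proof}
Assume $\bh\ne\bm{0}$, and define $\alpha>0$ and $y\ge0$ by $\|\bu\|_q^q=k\alpha^q$ and $\|\bv\|_p^p=k\alpha^py$. By \eqref{eq:norms},
\[
\|\bv\|_\infty\le\alpha,\qquad \|\bu\|_p^p\le k\alpha^p,\qquad \sqrt k\,\alpha\le\kappa\|\bu\|_2 .
\]
The first of these bounds gives
\begin{equation}\label{eq:moments}
\|\bv\|_r^r\le\alpha^{r-p}\|\bv\|_p^p=k\alpha^ry\qquad(r\ge p).
\end{equation}

Taking $r=q$ yields $\|\bh\|_q^q\le k\alpha^q(1+y)$. Lemma~\ref{lem:cone} with $\sigma=0$ then implies $y\le1+\gamma(1+y)^{p/q}$. Since $p<q$, the function $s\mapsto\bigl(1+\gamma(1+s)^{p/q}\bigr)/s$ is strictly decreasing on $(0,\infty)$. Hence \eqref{eq:w} forces $y\le w$.

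Taking $r=1$ now yields $\|\bv\|_1\le k\alpha w$ and $\|\bv\|_1\|\bv\|_\infty\le k\alpha^2w^2$. Thus \eqref{eq:R} holds with $t=k$ and $R=\kappa w\|\bu\|_2$, and \eqref{eq:headRIP} gives
\[
\bigl(1-\delta_{2k}\sqrt{1+\kappa^2w^2}\bigr)\|\bu\|_2\le2\epsilon\sqrt{1+\delta_k}.
\]

Finally, $r=2$ yields $\|\bh\|_2^2\le\|\bu\|_2^2+k\alpha^2w\le(1+\kappa^2w)\|\bu\|_2^2$, and \eqref{eq:sparsebound} follows.
\end{proof}

\subsection{Comparison with the Existing RIP Condition}

One particular choice of $w$ gives the theorem of Yu and Huang, which we state with its original constants.

\begin{corollary}[{\cite[Theorem~5.3]{YH}}]\label{cor:YH}
Let $\bx$, $\hat{\bx}$ and $\gamma$ be as in Theorem~\ref{thm:sparse}. Let $z_0$ be the unique positive zero of $z^q-\gamma z^p-\gamma-1$, and put $\Psi:=\beta^p(1+z_0^p)+k^{\frac{q-p}{q}}$. If
\[
\delta_{2k}<\frac{1}{\sqrt{1+k^{\frac{2}{\min(q,2)}-\frac{2q+2-2p}{q}}\Psi^2}},
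\]
then
\[
\|\hat{\bx}-\bx\|_2\le
\frac{2\epsilon\sqrt{1+\delta_{2k}}\,\Bigl(1+k^{\frac{1}{\min(q,2)}-\frac{2-p+q}{2q}}\sqrt{\Psi}\Bigr)}
{1-\delta_{2k}\sqrt{1+k^{\frac{2}{\min(q,2)}-\frac{2q+2-2p}{q}}\Psi^2}} .
\]
\end{corollary}

\begin{proof}
The zero exists and is unique because $\gamma z^{p-q}+(\gamma+1)z^{-q}$ decreases strictly from $\infty$ to $0$ on $(0,\infty)$. The number $w:=z_0^q$ satisfies \eqref{eq:w}, since
\begin{equation}\label{eq:strict}
w=1+\gamma(1+w^{p/q})>1+\gamma(1+w)^{p/q}.
\end{equation}
Moreover $\Psi=k^{1-p/q}w$, so that
\[
k^{\frac{2}{\min(q,2)}-\frac{2q+2-2p}{q}}\Psi^2=\kappa^2w^2,\qquad
k^{\frac{1}{\min(q,2)}-\frac{2-p+q}{2q}}\sqrt\Psi=\kappa\sqrt w .
\]
Now use \eqref{eq:sparsebound} with $\delta_k\le\delta_{2k}$ and $\sqrt{1+\kappa^2w}\le1+\kappa\sqrt w$.
\end{proof}

\begin{remark}
Because \eqref{eq:strict} is strict, some $w<z_0^q$ also satisfies \eqref{eq:w}. Theorem~\ref{thm:sparse} therefore allows a strictly larger range of $\delta_{2k}$ for all $p$, $q$, $k$ and $\beta$. For example, let $p=1$, $q=2$ and $\beta=\sqrt k$, which covers every nonzero $k$-sparse signal. Then $\gamma=\kappa=1$ and $z_0^2=4$, so Corollary~\ref{cor:YH} requires $\delta_{2k}<1/\sqrt{17}$. The same threshold is recorded in \cite[Section~4]{ZHW}. Since $w=3$ satisfies \eqref{eq:w}, the condition $\delta_{2k}<1/\sqrt{10}$ is enough.
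\end{remark}

\section{Stable recovery guarantee without $k$-sparse assumption}\label{sec:general}

We now allow $\sigma>0$. Yu and Huang avoid dependence on $n$ by absorbing the term $\|\bh\|_q$ of Lemma~\ref{lem:cone} into a sum of block norms. We keep their idea of absorption and apply it to a single number $R$. The expression we choose for $R$ is the one that bounds the block sum in \cite{CWX}. Here it only has to satisfy \eqref{eq:R}.

\subsection{Main result based on RIP and ROP}

\begin{theorem}[{\cite[Theorem~6.5]{YH}}]\label{thm:general}
Let $\bx$ satisfy \eqref{eq:signal}, let $\hat{\bx}$ solve $\mathcal{Q}_{p,q}^{\epsilon}$, and let $k+t\le n$. Put
\[
a:=3^{\frac{1-p}{p}},\qquad \vartheta:=\max\Bigl\{\frac1q-\frac12,0\Bigr\},\qquad
c:=a\,k^{\frac{p-1}{p}}t^{-\frac12},\qquad \eta:=c\beta t^{\vartheta}.
\]
Suppose that $\eta<1$ and that $\psi:=\delta_k+\tau\theta_{k,t}<1$, where
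\[
\tau:=\frac{a\sqrt{k/t}+\frac14\sqrt{t/k}+c\beta k^{\vartheta}}{1-\eta}.
\]
Then $\|\hat{\bx}-\bx\|_2\le C_1\|\bx_{-\max(k)}\|_p+C_2\epsilon$, with
\[
C_1:=\frac{2^{1/p}c\,(1-\delta_k+\theta_{k,t})}{(1-\eta)(1-\psi)},\qquad
C_2:=\frac{2(1+\tau)\sqrt{1+\delta_k}}{1-\psi}.
\]
\end{theorem}

\begin{proof}
By the arithmetic--geometric mean inequality, the number
\[
R:=\frac{\|\bv\|_1}{\sqrt t}+\frac{\sqrt t}{4}\|\bv\|_\infty
\]
satisfies \eqref{eq:R}. In particular $\|\bv\|_2^2\le\|\bv\|_1\|\bv\|_\infty\le R^2$. We have $\|\bv\|_q\le\|\bv\|_2$ for $q\ge2$, and $\|\bv\|_q\le\|\bv\|_1^{2\vartheta}\|\bv\|_2^{1-2\vartheta}$ for $1<q<2$ by H\"older's inequality. In both cases $\|\bv\|_q\le t^{\vartheta}R$, so
\begin{equation}\label{eq:hq}
\|\bh\|_q\le k^{\vartheta}\|\bu\|_2+t^{\vartheta}R .
\end{equation}

Write the right-hand side in Lemma~\ref{lem:cone} as $kM^p$ with $M\ge0$. Then $\|\bv\|_\infty\le k^{-1/p}\|\bu\|_p\le M$. Together with the convexity of $s\mapsto s^{1/p}$, this gives
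\begin{equation}\label{eq:l1}
\|\bv\|_1\le M^{1-p}\|\bv\|_p^p\le kM\le a\,k^{\frac{p-1}{p}}\bigl(\|\bu\|_p+2^{1/p}\sigma+\beta\|\bh\|_q\bigr).
\end{equation}
Insert \eqref{eq:l1} and \eqref{eq:hq} into the definition of $R$, and use $\|\bu\|_p\le k^{1/p-1/2}\|\bu\|_2$ and $\|\bv\|_\infty\le\|\bu\|_2/\sqrt k$. The result is
\[
R\le\Bigl(a\sqrt{k/t}+\tfrac14\sqrt{t/k}+c\beta k^{\vartheta}\Bigr)\|\bu\|_2+2^{1/p}c\,\sigma+\eta R .
\]
Equivalently, $R\le\tau\|\bu\|_2+E$, where $E:=2^{1/p}c\,\sigma/(1-\eta)$.

Now \eqref{eq:headROP} gives $(1-\psi)\|\bu\|_2\le2\epsilon\sqrt{1+\delta_k}+\theta_{k,t}E$. Therefore
\[
\|\bh\|_2\le\|\bu\|_2+R\le(1+\tau)\|\bu\|_2+E
\le C_2\epsilon+\frac{1-\psi+(1+\tau)\theta_{k,t}}{1-\psi}\,E .
\]
The last term equals $C_1\sigma$, because $1-\psi+(1+\tau)\theta_{k,t}=1-\delta_k+\theta_{k,t}$.
\end{proof}

\subsection{A result based on RIP only}

\begin{corollary}[{\cite[Theorem~6.7]{YH}}]
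Theorem~\ref{thm:general} remains valid when $\theta_{k,t}$ is replaced by $\delta_{k+t}$ in $\psi$, $C_1$ and $C_2$.
\end{corollary}

\begin{proof}
For vectors with disjoint supports, $\langle\bA\bz,\bA\bz'\rangle=-\langle(\bm{I}-\bA^\top\bA)\bz,\bz'\rangle$. Thus \eqref{eq:op} gives $\theta_{k,t}\le\delta_{k+t}$. As long as $\psi<1$, the quantities $\psi$, $C_1$ and $C_2$ are nondecreasing in $\theta_{k,t}$.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

Both main stability theorems of \cite{YH} follow from the expansion \eqref{eq:key}, once $t$ coordinates are selected according to the size of $(\bm{I}-\bA^\top\bA)\bu$. Estimating the last two terms of \eqref{eq:key} jointly leads to the RIP theorem, and estimating them separately leads to the RIP--ROP theorem. The results of \cite{YH} on local optimality, null space conditions, sampling and algorithms do not depend on these theorems and were not revisited. We do not claim that the condition in Theorem~\ref{thm:sparse} is optimal. Determining the sharp threshold for $\mathcal{Q}_{p,q}^{\epsilon}$ is a natural next question.

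\end{document}
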